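# The Computational Complexity of Dominance and Consistency in CP-Nets without Incomparable Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldsmith, Lang, Truszczyński and Wilson proved that dominance and consistency are PSPACE-complete for CP-nets with cyclic dependencies. We show that both problems stay PSPACE-complete when every two outcomes are comparable. For dominance, the CP-net may even be required to order all outcomes linearly. Our CP-nets have binary variables and conjunctions of literals as conditions, with no bound on the number of parents.

The hardness comes with a large gap. For $n$ variables and any fixed $0<\varepsilon<1$, it is PSPACE-hard to tell whether an outcome of such a linear order is among the $2^{n^\varepsilon}$ best or the $2^{n^\varepsilon}$ worst. It is also PSPACE-hard to tell a linear order from a CP-net in which all but $2^{n^\varepsilon}$ outcomes dominate one another. The bound cannot be lowered to $2^{n^{o(1)}}$ unless PSPACE has nondeterministic subexponential-time algorithms. Finally, deciding whether every two outcomes of a CP-net are comparable is PSPACE-complete. These results settle two problems left open by Goldsmith et al.

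## 1. Introduction

Preferences over objects with many attributes are too large to list, so they have to be described succinctly. A CP-net (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004) does this by stating which value of each variable is preferred, given the values of the others. One outcome *dominates* another if it can be reached from it by improving one variable at a time. The CP-net is *consistent* if no outcome dominates itself.

Goldsmith, Lang, Truszczyński, and Wilson (2008) proved that testing dominance and testing consistency are PSPACE-complete, the former even for consistent CP-nets. For acyclic dependency graphs, Boutilier et al. (2004) proved dominance NP-hard, and Lukasiewicz and Malizia (2019) sharpened that result. Fargier and Mengin (2021) chart the complexity of related languages. In another setting, Gärtner and Thomas (2015) showed that recognizing acyclic unique sink orientations of a cube, given by circuits, is PSPACE-complete.

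Incomparable outcomes are essential to these lower bounds for dominance. In the reduction of Goldsmith et al., one of the two outcomes cannot be improved at all, so the whole difficulty lies in telling dominance from incomparability. In an acyclic CP-net, one can pick in polynomial time one of two given outcomes that is not dominated by the other (the *ordering queries* of Boutilier et al., 2004). This decides dominance whenever the two are comparable. One might therefore hope that CP-nets become easier when they leave no pair of outcomes undecided. We call such CP-nets *total*, and *linear* if they are also consistent.

We show that the complexity does not drop. Dominance is PSPACE-complete for linear CP-nets (Section 4), and consistency is PSPACE-complete for total CP-nets (Section 5). Dominance stays hard when one outcome is promised to be among the $2^{n^\varepsilon}$ best and the other among the $2^{n^\varepsilon}$ worst. Consistency stays hard when, in every inconsistent instance, all but $2^{n^\varepsilon}$ outcomes dominate one another. In Section 6 we show that totality is itself PSPACE-complete to decide.

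These results hold for binary CP-nets in *conjunctive form*. They answer two questions from the last section of Goldsmith et al.: whether dominance and consistency remain PSPACE-complete in that form, and how hard it is to decide whether the preference relation is complete (in our terms, total). Our CP-nets have cyclic dependencies and an unbounded number of parents. Section 7 shows, under standard assumptions, that the gap is essentially the best possible, and that the gap for dominance cannot be obtained with explicit preference tables.

The main obstacle is that a linear CP-net has no outcomes to spare. Its outcomes, in increasing order, form a Hamiltonian path of the cube. Assignments that encode nothing must lie on this path too, and any two neighboring outcomes must be compared by short rules, however far apart they are on the path. Section 3 prepares two tools for this: a reversible circuit that runs through all its states in an order that is hard to predict, and a Gray code in which neighbors can be compared by small decision trees.

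Restrictions on instances are understood as promises, as they are by Goldsmith et al. A reduction must produce only instances that meet the restriction, and an algorithm need not check it.

## 2. CP-Nets as Oriented Cubes

An *outcome* over binary variables $x_1,\dots,x_n$ is a vertex of the cube $Q_n=\{0,1\}^n$. Two vertices are *adjacent* if they differ in one coordinate. We write $e_i$ for the $i$th unit vector and $\oplus$ for addition modulo 2.

**Definition 1 (CP-net)** *A* CP-net *is a set of rules $\psi:x_i>\neg x_i$ and $\psi:\neg x_i>x_i$, where $\psi$ is a formula not involving $x_i$. For each $x_i$ and each assignment to the other variables, the rules whose conditions hold must declare exactly one value of $x_i$ preferred. The variables in the conditions for $x_i$ are its* parents. *The CP-net is in* conjunctive form *if every condition is a conjunction of literals.*

A CP-net orients each edge of $Q_n$ towards the preferred value. The oriented edges are the *improving flips*.

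**Definition 2** *Outcome $\beta$* dominates *$\alpha$, written $\alpha\prec\beta$, if a nonempty sequence of improving flips leads from $\alpha$ to $\beta$. Distinct outcomes are* comparable *if one dominates the other. A CP-net is* consistent *if no outcome dominates itself,* total *if every two distinct outcomes are comparable, and* linear *if it is both.*

The problems CP-DOMINANCE, CP-CONSISTENCY and CP-TOTALITY ask, respectively, whether $\alpha\prec\beta$, whether the CP-net is consistent, and whether it is total. The first two are in PSPACE (Goldsmith et al., 2008, Theorems 2 and 4). So is the third, by testing all pairs in turn. Only hardness will therefore need proof.

**Example 1** *The rules $\top:x_1>\neg x_1$, $\;x_1:x_2>\neg x_2$ and $\neg x_1:\neg x_2>x_2$ give the linear order $01\prec00\prec10\prec11$. Reversing the edge from $01$ to $11$ gives a CP-net that is total but inconsistent.*

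We will assemble CP-nets from pieces.

**Definition 3 (Fragment)** *A* fragment *is a set of vertices of a cube, together with an orientation of all cube edges that have both ends in the set. It is* linear *if its vertices can be listed without repetition so that consecutive ones are adjacent and every edge points forward in the list.*

Every path in a cube thus defines a linear fragment. To keep the rules small we use decision trees. All our constructions start from an input string $w$, and "polynomial" means polynomial in $|w|$.

**Definition 4 (Lightness)** *A function is* light *if a decision tree for it can be constructed in polynomial time. A fragment is* light *if membership in it is light and, for each coordinate $i$, the orientation of its edges in direction $i$ is a light function of the other coordinates.*

The following tests are light:

- reading a bounded number of bits;
- evaluating a conjunction of literals;
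- finding the last nonzero bit of a block of coordinates;
- finding which entry, if any, of an explicit polynomially long list equals a block.

A bounded number of light tests in sequence, each chosen according to the earlier results, is again light, since the sizes of the trees multiply. In particular, we may apply light tests to both ends of an edge.

**Proposition 1** *From a light fragment whose vertex set is a whole cube, one can construct in polynomial time a CP-net in conjunctive form with the same orientation.*

*Proof:* Take the tree for coordinate $i$. For each branch whose answers are not contradictory, write a rule whose condition is the conjunction of those answers and whose preferred value is given by the leaf. The conditions do not involve $x_i$, and every assignment satisfies exactly one of them. □

## 3. Reversible Circuits and Gray Codes

### 3.1 Circuits with a Single Cycle

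A *gate* flips one bit, its *target*, if a given conjunction of literals on the other bits holds (Toffoli, 1980). A *circuit* is a sequence of gates. It computes a permutation of a cube.

We recall some standard constructions. A circuit is inverted by reversing it. It is made conditional on a conjunction over additional bits by adding that conjunction to every gate. Three gates swap two bits. A register is incremented cyclically by flipping each bit, from the most significant down, if all lower bits are 1. One gate transposes two adjacent vertices, and conjugating along a shortest path transposes any two vertices. Finally, the value of a polynomial-time predicate can be added modulo 2 to a flag, using scratch bits that start at zero and are returned to zero (Bennett, 1973).

The next proposition adapts the known hardness of iterating a reversible circuit (Eppstein, 2023). Its proof uses the tour of a configuration tree from Lange, McKenzie, and Tapp (2000).

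**Proposition 2** *Let $A\in$ PSPACE. From $w$ one can compute in polynomial time a circuit $\Pi$ on $Q_m$, with $m$ even, and distinct nonzero points $a,p,b\in Q_m$, such that:*

*(i) $\Pi$ permutes $Q_m$ in a single cycle;*

*(ii) starting from $0$, this cycle meets the three points in the order $a,p,b$ if $w\in A$, and in the order $b,p,a$ otherwise.*

*Proof:* Take a deterministic polynomial-space machine that decides $A$ and has a unique accepting configuration $u_{\rm acc}$. Encode its configurations within the space bound by $\ell$-bit strings, and let $u_0$ be the initial configuration on $w$. Invalid strings, halting configurations and configurations about to exceed the bound have no successor. Join two distinct strings if one is the successor of the other, and let $D$ be the component of $u_0$.

The number of edges of $D$ is at least $|D|-1$, and at most the number of its vertices that have a successor. Since $D$ contains the last configuration of the computation on $w$, it is a tree, and that configuration is its only vertex without a successor. Hence $u_{\rm acc}\in D$ if and only if $w\in A$.

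Define a permutation $\sigma$ of pairs $(u,v)$ of strings: swap $u$ and $v$ if they are joined, and then increment the second component modulo $2^\ell$. On $D\times Q_\ell$, the increment alone has one cycle for each vertex of $D$, and the swap consists of one transposition for each edge. Multiplying by a transposition of points in different cycles merges those cycles. As $D$ is a tree, $D\times Q_\ell$ is a single cycle of $\sigma$.

Put $N=2^{2\ell}$. Let $\nu$ count the $j\in\{1,\dots,N\}$ for which $\sigma^j(u_0,0)$ has first component $u_{\rm acc}$. Then $1\le\nu\le N$ if $w\in A$, and $\nu=0$ otherwise.

Next we build a circuit $\pi$ on a register $\xi=(\kappa,u,v,\text{scratch})$, where $\kappa$ is a counter modulo $2N$. The circuit adds the predicate "$u$ and $v$ are joined" to a scratch flag, swaps $u$ and $v$ if the flag is set, and adds the predicate again. It then increments $v$, and increments $\kappa$ if $u=u_{\rm acc}$. The predicate is symmetric, so zero scratch bits return to zero. Thus $\pi^N(\kappa,u_0,0,0)$ has counter $\kappa+\nu \bmod 2N$. For nonzero scratch bits, we need only that $\pi$ is a permutation.

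The circuit $\Pi$ acts on pairs $(\xi,t)$, where $t$ has $2\ell+1$ bits. It applies $\pi^{-1}$ to $\xi$ if $t<N$, and $\pi$ otherwise. It then increments $(\xi,t)$ as one binary number, with $\kappa$ most significant and $t$ least significant. An idle scratch bit makes the total length $m$ even if necessary.

In $2N$ steps, $\Pi$ leads from $(\xi,0)$ through $(\pi^{-N}(\xi),N)$ to $(\xi+1,0)$. Call this *round* $\xi$. For each $t$, the register at step $t$ of round $\xi$ is a bijective function of $\xi$. So the rounds cover every state exactly once, which proves (i).

For (ii), put
$$a=((2N-1,u_0,0,0),N),\qquad p=((N,0,0,0),0),\qquad b=((N-1,u_0,0,0),N).$$
The states before $p$ are those in the rounds $\xi$ whose counter is less than $N$. A state $(\eta,N)$ lies in round $\pi^N(\eta)$. The rounds of $a$ and $b$ therefore have counters $\nu-1\bmod 2N$ and $N-1+\nu$. If $1\le\nu\le N$, only the first is less than $N$. If $\nu=0$, only the second is. □

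### 3.2 A Light Gray Code

Comparing neighbors in the reflected Gray code requires computing parities, which takes exponentially many conjunctive rules. We use a code built by repeated local insertions instead. It is similar in spirit to the skew-tolerant codes of Sac Himelfarb and Schwartz (2025) and the tree traversals of Amarilli et al. (2026). We prove all the properties that we need.

Group the bits into letters $0=00$, $1=01$, $2=11$, $3=10$, and let $\Sigma=\{0,1,2,3\}$. Two letters are adjacent when they differ by 1 modulo 4. Consider the following lists of two-letter words:
$$P^+=21,22,23,33,32,02,03,13,12,11,01,31,$$
$$P^-=33,32,02,03,13,12,11,01,31,21,22,23.$$
Each is a path through the twelve words whose second letter is nonzero. In both, $c2$ and $c3$ are consecutive for every letter $c$, and $c2$ comes first exactly when $c$ is even.

Let $H_1=0,1,2,3$. To obtain $H_{j+1}$ from $H_j$, first append the letter $0$ to every word. Then, for each $u\in\Sigma^{j-1}$, insert a *piece* between $u20$ and $u30$. The piece is $uP^+$ if $u20$ comes first, and $uP^-$ otherwise, where $u$ is prefixed to every word of the list. By induction, $H_j$ is a Hamiltonian path of $\Sigma^j$ from $0^j$ to $30^{j-1}$ in which $u2$ and $u3$ are always consecutive. So the construction is well defined.

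For even $r\ge2$, let $H=H_{r/2+1}$. We write its vertices as $(y,s,z)\in Q_r\times Q_1\times Q_1$, where $(s,z)$ is the last letter. It runs from $(0,0,0)$ to $(e_1,0,0)$. We call $\{(y,1,0),(y,1,1)\}$ the *port* of $y$.

**Lemma 1** *The path $H$ has the following properties.*

*(i) The two vertices of each port are consecutive, and $(y,1,0)$ comes first exactly when the last two bits of $y$ differ.*

*(ii) If $y$ and $y'$ first differ in letter $i$, the order of their ports is determined by their letters in position $i$ and, if $i>1$, position $i-1$.*

*(iii) For polynomial $r$, the linear fragment $H$ is light.*

*Proof:* Part (i) restates the property of $P^\pm$ noted above.

Regard each $H_j$ as a subsequence of $H$ by padding with zeros. Let $h(v)$ be the position of the last nonzero letter of $v$, with $h(0)=1$. Then $v$ belongs to $H_j$ exactly when $h(v)\le j$. We claim:

$(*)$ If $j<h(v)$, then $v$ lies in the gap between the consecutive words $v_1\cdots v_{j-1}2$ and $v_1\cdots v_{j-1}3$ of $H_j$.

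For $j=h(v)-1$, this is where $v$ was inserted. For smaller $j$, downward induction places $v$ between $v_1\cdots v_j2$ and $v_1\cdots v_j3$. Both of these were inserted in the stated gap, which proves the claim.

For (ii), the port of $y$ either is the pair $y_1\cdots y_i2,\ y_1\cdots y_i3$ or, by $(*)$, lies between these two words. The same holds for $y'$. The two pairs belong to the same piece $y_1\cdots y_{i-1}P^\pm$. Its sign is $+$ if $i=1$, and is determined by $y_{i-1}$ otherwise.

For (iii), let $v$ and $v'$ be adjacent, differing in letter $i$, and put $j=\min\{h(v),h(v'),i+1\}$. Each of the two words either is a vertex of $H_j$ or lies in the gap given by $(*)$. These two locations are distinct: if both are gaps, then $j=i+1$ and $v_{j-1}\ne v'_{j-1}$. If $j=1$, both locations are in $H_1$. Otherwise, since $j-2<i$, both are in the piece $v_1\cdots v_{j-2}P^\pm$. Their order is therefore determined by $h(v)$, $h(v')$ and the letters in positions $j-2,j-1,j$, where these exist. This takes a bounded number of light tests. □

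### 3.3 Combs

We now attach further vertices at the ports. An attached path is traversed outwards in one copy and back in another, a familiar device for Hamiltonian paths in graph products (compare Batagelj & Pisanski, 1982).

**Definition 5 (Comb)** *A* comb *in a cube $X$ consists of an identification $\varphi$ of $Q_r\times Q_1$ with a subcube of $X$, where $r\ge2$ is even, and pairwise disjoint fragments $T_y$ for $y\in Q_r$, called* teeth. *The vertices $\varphi(y,0)$ form the* spine *and belong to no tooth. The tooth $T_y$ contains $\varphi(y,1)$, its* root.

Let $S$ be the union of the spine and the teeth. The *tour* of the comb is a fragment on $S\times Q_1$, defined as follows. Give each vertex a *shadow* in $H$. The shadow of $(\varphi(y,0),z)$ is $(y,0,z)$, and that of every vertex in $T_y\times\{z\}$ is $(y,1,z)$. Call the copy $T_y\times\{z\}$ *outbound* if $(y,1,z)$ is the first vertex of its port.

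An edge whose ends have different shadows points towards the later shadow. Every other edge lies in a copy of a tooth. It is oriented as in the tooth if the copy is outbound, and oppositely if not.

**Lemma 2** *If every tooth is linear and begins at its root, then the tour is linear and runs from $(\varphi(0,0),0)$ to $(\varphi(e_1,0),0)$.*

*Proof:* Follow $H$, mapped into $X\times Q_1$ by $\varphi$. At the port of $y$, traverse the outbound copy of $T_y$, flip $z$, and traverse the other copy backwards. This is a path through $S\times Q_1$ on which shadows never move backwards. Every edge of the tour points forward along it. □

The identification $\varphi$ may permute and complement coordinates. Hence $\varphi(0,0)$ and $\varphi(e_1,0)$ can be chosen to be any two adjacent spine vertices.

## 4. Dominance

The reduction has two steps. We first turn a circuit into a light fragment, and then extend that fragment to a whole cube.

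### 4.1 Mapping Circuits to Combs

Let $\Pi$ be a circuit on $Q_m$, with $m$ even and with gates $g_1,\dots,g_L$, where $L\ge1$. Like Goldsmith et al. (2008), we keep two copies $x,x'$ of the data and flip them one after the other. Here, however, the copies need not agree. Each value of $x\oplus x'$ gets its own tooth, which runs its own simulation of $\Pi$.

Introduce the *names* $0,1,\dots,L$ and $\mathsf{sp}$. For each gate $g_j$, introduce five more names, called *lanes*: a skip lane $(j,\mathsf{skip})$ and four active lanes $(j,\delta,\delta')$, where $\delta,\delta'\in\{0,1\}$. Add an unused name if needed to make the number of names even.

The vertices of $X$ are triples $(c,x,x')$, where $x,x'\in Q_m$ and the *control* $c$ has one bit for each name. We write $[\mu]$ for the control in which only bit $\mu$ is set, and $[\mu,\mu']$ for the one in which exactly these two bits are set.

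For each gate $g_j$, with target $i$, and each pair $(x,x')$, we define a directed path called a *segment*. If the condition of $g_j$ holds in $x$, let $\lambda=(j,x_i,x'_i)$, $\tilde x=x\oplus e_i$ and $\tilde x'=x'\oplus e_i$. The segment is
$$([j-1],x,x'),\ ([j-1,\lambda],x,x'),\ ([\lambda],x,x'),\ ([\lambda],\tilde x,x'),\ ([\lambda],\tilde x,\tilde x'),\ ([\lambda,j],\tilde x,\tilde x'),\ ([j],\tilde x,\tilde x').$$
We call its fourth vertex a *middle* vertex. If the condition fails, let $\lambda=(j,\mathsf{skip})$. The segment then keeps the data fixed and passes through the controls $[j-1]$, $[j-1,\lambda]$, $[\lambda]$, $[\lambda,j]$, $[j]$. For each $(x,x')$ with $x\ne0$, there is also a return segment
$$([L],x,x'),\ ([L,0],x,x'),\ ([0],x,x').$$

The *label* of a vertex on a segment is the sum of its two data blocks, with bit $i$ complemented if it is a middle vertex. Labels are constant along segments. Let $T_d$ be the set of vertices with label $d$, and put
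$$\varphi(d,0)=([0,\mathsf{sp}],0,d),\qquad \varphi(d,1)=([0],0,d).$$

**Lemma 3** *The following hold for this construction.*

*(i) Two adjacent vertices of $\bigcup_dT_d$ either are consecutive on a segment, or differ in a data bit with some index $k$ and have labels that differ exactly in bit $k$.*

*(ii) Oriented along the segments, the sets $T_d$ are the teeth of a comb. The components of $T_d$ are a directed path from the root, corresponding to the cycle of $\Pi$ through $0$, and a directed cycle for each other cycle of $\Pi$. Each component visits the vertices $([0],x,x\oplus d)$ in the order in which $\Pi$ visits the points $x$.*

*(iii) The tour $R$ of this comb is light.*

*Proof:* (i) All controls on segments have one or two bits set. An edge that changes the control therefore has an end with control $[\mu,\mu']$. On its segment, that end is next to the two vertices with the same data and controls $[\mu]$ and $[\mu']$. So the edge belongs to the segment.

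Now let the edge change $x_k$ or $x'_k$. Suppose that the control is $[\lambda]$ for an active lane $\lambda=(j,\delta,\delta')$, and that $k$ is the target of $g_j$. The values of $(x_k,x'_k)$ that occur with this control are $(\delta,\delta')$, $(1-\delta,\delta')$ and $(1-\delta,1-\delta')$. The first and last are not adjacent, so the edge belongs to a segment. In every other case, both ends or neither are middle vertices, and the labels differ exactly in bit $k$.

(ii) By (i), every edge inside $T_d$ belongs to a segment. An inner vertex of a segment determines that segment: its control identifies the lane (or a return), and an active lane records the original values of the two bits that change.

Each gate is a bijection. It follows that every vertex of $T_d$ has exactly one incoming edge, except the root, which has none. Likewise, every vertex has exactly one outgoing edge, except $([L],0,d)$, which has none. From $([0],x,x\oplus d)$ the segments lead to $([L],\Pi(x),\Pi(x)\oplus d)$, and then back to control $[0]$ unless $\Pi(x)=0$. This gives the stated components. No segment uses $\mathsf{sp}$, so the teeth avoid the spine.

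(iii) To test membership, identify the control in an explicit list. Then test at most one conjunction (a gate condition, or $x=0$) and read at most two bits. After these tests, any given bit of the label can be found by reading two more bits.

There are four kinds of edges in $R$.

- *An end lies over the spine.* A spine vertex is adjacent in $S$ only to its root and to other spine vertices. So the two shadows are adjacent, and their first components are the blocks $x'$. Lemma 1(iii) applies.
- *The edge flips $z$ over a tooth $T_d$.* By Lemma 1(i), its orientation depends only on the last two bits of $d$.
- *The edge lies in a copy of $T_d$.* The control and the target bits give its direction on its segment. The bit $z$ and the last two bits of $d$ tell whether to reverse it.
- *The edge joins copies of different teeth.* By (i), the labels differ in one known position. By Lemma 1(ii), at most four bits of each label determine the orientation.

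Recognizing and treating each case takes a bounded number of light tests. □

### 4.2 Mapping Combs to CP-Nets

Keep the comb above, with vertex set $S\subseteq X$ and tour $R$. From now on, $r$ is the dimension of $X$, which is even, and $s_0=\varphi(0,0)$. Let $a,p,b$ be distinct nonzero points of $Q_m$.

Fix the label $d^*=0\cdots01$. By Lemma 1(i), the copy $T_{d^*}\times\{0\}$ is outbound. For $x\in Q_m$, write $\hat x=([0],x,x\oplus d^*)$. Let $q=\hat p$, and let $q'$ be the next vertex of $T_{d^*}$. These two vertices differ in a control bit. The construction has a parameter $E$, which is one of
$$E_0=\{q,q'\},\qquad E_1=\{q,q',\hat a,\hat b\}.$$
The second choice is needed only in Section 5.

The plan is to insert almost all outcomes, as one long path called the *bulk*, between $(q,0)$ and $(q',0)$. It is hard to tell on which side of this place a vertex of $R$ lies, so we could not orient its edges to the bulk. We therefore surround $R$ by a small set of outcomes, the *floor*, which is ranked below everything else.

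Let $M\ge2$ be even and polynomial. The outcomes are
$$(y,u,k,z)\in X\times Q_M\times Q_3\times Q_1,\qquad n=r+M+4.$$
List $Q_3$ along the path
$$k_0,\dots,k_7=000,\ 100,\ 110,\ 010,\ 011,\ 001,\ 101,\ 111.$$
The neighbors of $k_7$ are $k_2,k_4,k_6$, and $k_5$ is adjacent to $k_0$. Let $U$ be the set of vertices on the following path in $Q_M$:
$$u_1,\dots,u_{2M-1}=e_1,\ e_1\oplus e_2,\ e_2,\ e_2\oplus e_3,\ \dots,\ e_M.$$

*The copy of $R$.* Identify each vertex $(y,z)$ of $R$ with the outcome $(y,0,k_7,z)$. In particular, this defines the outcomes $\alpha=(\hat a,0)$ and $\beta=(\hat b,0)$.

*The floor.* Let $J$ be the following path in $Q_M\times Q_3$:
$$(0,k_3),(0,k_4),(0,k_5),(0,k_6),\ (u_1,k_6),\dots,(u_{2M-1},k_6),\ (u_{2M-1},k_7),\dots,(u_1,k_7),\ (0,k_7).$$
Form a comb with spine vertices $(y,0,k_2)$, for $y\in X$. The tooth at $y$ is the path $\{y\}\times J_y$, where $J_y$ consists of

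- the first two vertices of $J$, if $y\in E_0$;
- the first four, if $y\in E\setminus E_0$;
- all but the last, if $y\in S\setminus E$;
- all of $J$, if $y\notin S$.

The floor $F$ is the tour of this comb, which is linear by Lemma 2. Choose the identification so that $F$ ends at $(s_0,0,k_2,0)$.

*The bulk.* Form a comb with spine vertices $(y,u,k_0)$, for $(y,u)\in X\times Q_M$. The tooth at $(y,u)$ is the path $(y,u,k_1),\dots,(y,u,k_j)$, where

- $j=1$, if $u=0$;
- $j=5$, if $u\in U$ and $y\notin E$;
- $j=7$, otherwise.

Choose the identification so that the tour runs from $(q,0,k_0,0)$ to $(q',0,k_0,0)$. Its first coordinate is then the bit in which $q$ and $q'$ differ. Take the first bit of $u$ as its second coordinate. The bulk $B$ is the linear fragment defined by this tour, preceded by
$$(q,0,k_6,0),\ (q,0,k_6,1),\ (q,0,k_5,1),\ (q,0,k_5,0)$$
and followed by
$$(q',0,k_5,0),\ (q',0,k_5,1),\ (q',0,k_6,1),\ (q',0,k_6,0).$$

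*The orientation.* Edges inside $F$, $R$ or $B$ keep their orientations. Edges between $F$ and the rest point out of $F$. An edge between $R$ and $B$ points into $B$ if its end in $R$ is $(q,0)$ or $\alpha$, and into $R$ otherwise.

**Lemma 4** *For either choice of $E$:*

*(i) the sets $F$, $R$ and $B$ partition the outcomes, and at most $2^{r+3}n$ outcomes lie outside $B$;*

*(ii) a vertex $(y,z)$ of $R$ has a neighbor in $B$ only if $y\in E$;*

*(iii) the orientation is light.*

*Proof:* (i) For fixed $y,u,z$, the eight values of $k$ are distributed as follows.

| Case | $F$ | $R$ | $B$ |
|---|---|---|---|
| $u=0$, $y\notin S$ | $k_2,\dots,k_7$ | none | $k_0,k_1$ |
| $u=0$, $y\in S\setminus E_0$ | $k_2,\dots,k_6$ | $k_7$ | $k_0,k_1$ |
| $u=0$, $y\in E_0$ | $k_2,k_3,k_4$ | $k_7$ | $k_0,k_1,k_5,k_6$ |
| $u\in U$, $y\notin E$ | $k_6,k_7$ | none | $k_0,\dots,k_5$ |
| all other cases | none | none | all |

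Each of the $2^{r+1}$ pairs $(y,z)$ thus contributes at most $6+2(2M-1)\le4n$ outcomes outside $B$.

(ii) Let $y\in S\setminus E$. Changing a bit of $y$ or $z$ in $(y,0,k_7,z)$ leads into $R$ or $F$, by the first three rows. Changing a bit of $u$ leads into $F$ by the fourth row, since $U$ contains every unit vector. Changing a bit of $k$ gives $k_2$, $k_4$ or $k_6$, and leads into $F$ by the second row.

(iii) Membership in $S$ is light by Lemma 3, and $E$ and $U$ are explicit lists. So the table gives a light test for the part containing an outcome. Together with tests for $(q,0)$ and $\alpha$, this handles edges between different parts. Lemma 3(iii) handles edges inside $R$. The eight added vertices of $B$ form an explicit list, and their positions in $B$ are known.

Every remaining edge lies in one of the two new tours. In each of them, the shadow consists of the index of the tooth or spine vertex, the bit $z$, and a bit that depends only on the remaining coordinates. The ends of an edge therefore have equal or adjacent shadows. Adjacent shadows are compared by Lemma 1(iii). For equal shadows, we look up the two positions on $J$ or on $k_1,\dots,k_7$, and use Lemma 1(i) to tell whether the copy is outbound. □

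By Proposition 1, we obtain in polynomial time a CP-net $C(\Pi,E)$ in conjunctive form with this orientation.

If $\Pi$ is a single cycle, then $R$ is linear by Lemmas 2 and 3. In that case, let $R^-$ be its initial part up to and including $(q,0)$, and let $R^+$ be the rest.

**Lemma 5** *Suppose that $\Pi$ is a single cycle.*

*(i) For $x\ne p$, the outcome $(\hat x,0)$ lies in $R^-$ exactly when the cycle of $\Pi$, started at $0$, meets $x$ before $p$.*

*(ii) For either choice of $E$, the list $F,R^-,B,R^+$ is a sequence of improving flips through all outcomes. Hence $C(\Pi,E)$ is total.*

*(iii) The CP-net $C(\Pi,E_0)$ is linear, with this list as its order. So is $C(\Pi,E_1)$, provided that $\alpha\in R^-$ and $\beta\in R^+$.*

*Proof:* Part (i) follows from Lemma 3(ii), since $T_{d^*}\times\{0\}$ is outbound. For the same reason, $R^+$ begins with $(q',0)$ and contains all of $T_{d^*}\times\{1\}$.

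For (ii), only the three junctions need checking. They are
$$(s_0,0,k_2,0)\to(s_0,0,k_7,0),\quad (q,0,k_7,0)\to(q,0,k_6,0),\quad (q',0,k_6,0)\to(q',0,k_7,0).$$
Each is an edge of the cube with the indicated orientation.

For (iii), all edges inside a part and all edges leaving $F$ point forward in the list. By Lemma 4(ii), every other edge joins $B$ to some $(y,z)$ with $y\in E$. If that end is $(q,0)$ or $\alpha$, it lies in $R^-$ and the edge points into $B$. Otherwise it is $(q',0)$, $\beta$ or a vertex of $T_{d^*}\times\{1\}$. It then lies in $R^+$ and the edge points into $R$. (The ends $\alpha$ and $\beta$ occur only for $E_1$.) So every edge points forward. □

Fix $0<\varepsilon<1$. From now on, we take $M$ polynomial in $r$ and so large that
$$r+3+\log_2n\le n^\varepsilon<n-1.$$
By Lemma 4(i), at most $2^{n^\varepsilon}$ outcomes then lie outside $B$. This is fewer than half of all outcomes.

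**Theorem 1** CP-DOMINANCE *is* PSPACE-*complete for linear binary CP-nets in conjunctive form. For every fixed $0<\varepsilon<1$, this remains so under the promise that one of the two outcomes is among the $2^{n^\varepsilon}$ worst and the other among the $2^{n^\varepsilon}$ best, where $n$ is the number of variables.*

*Proof:* Given $A\in$ PSPACE and $w$, take $\Pi,a,p,b$ from Proposition 2 and construct $C(\Pi,E_0)$. By Lemma 5, it is linear with order $F,R^-,B,R^+$. If $w\in A$, then $\alpha\in R^-$ and $\beta\in R^+$. Otherwise $\beta\in R^-$ and $\alpha\in R^+$. Hence $\alpha\prec\beta$ if and only if $w\in A$. The promise holds because $F$, $R^-$ and $R^+$ together contain at most $2^{n^\varepsilon}$ outcomes. □

In particular, ordering queries are PSPACE-hard for consistent CP-nets with cyclic dependencies.

## 5. Consistency

For consistency we let $\alpha$ and $\beta$ touch the bulk. The new edges assert that $\alpha$ lies below it and $\beta$ above it. If that assertion is wrong, the whole bulk collapses into one class.

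**Theorem 2** CP-CONSISTENCY *is* PSPACE-*complete for total binary CP-nets in conjunctive form. For every fixed $0<\varepsilon<1$, this remains so under the promise that either the CP-net is linear, or all but at most $2^{n^\varepsilon}$ of its outcomes dominate one another.*

*Proof:* Take $\Pi,a,p,b$ from Proposition 2 and construct $C(\Pi,E_1)$. By Lemma 5, it is total, and it is linear if $w\in A$.

Suppose that $w\notin A$. Then $\beta\in R^-$ and $\alpha\in R^+$, so Lemma 5(ii) gives $\beta\prec\gamma\prec\alpha$ for every $\gamma\in B$. It suffices to prove $\alpha\prec\beta$, since all outcomes of $B$ then dominate one another.

Consider the teeth of the bulk comb at $(\hat a,e_i)$ and $(\hat b,e_i)$, for $i=1,2$. All four extend to $k_7$, because $\hat a,\hat b\in E_1$. Under our identification, the first letter of a tooth's index is formed from a control bit and the first bit of $u$. The vertices $\hat a$ and $\hat b$ have the same control. So the two indices with $u=e_1$ share one first letter, and the two with $u=e_2$ share a different one.

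By Lemma 1(ii), for $(i,j)$ equal to one of $(1,2)$ and $(2,1)$, the port of $(\hat a,e_i)$ precedes that of $(\hat b,e_j)$. Therefore
$$\alpha\prec(\hat a,e_i,k_7,0)\prec(\hat b,e_j,k_7,0)\prec\beta.$$
The first and last relations are single flips between $R$ and $B$, and the middle one follows the path $B$. □

## 6. Totality and Other Problems Related to Dominance

To make totality hard, we modify the circuit so that its cycle falls apart on negative instances.

**Theorem 3** CP-TOTALITY *is* PSPACE-*complete, even for binary CP-nets in conjunctive form. For every fixed $0<\varepsilon<1$, this remains so under the promise that either the CP-net is linear, or some outcome is incomparable with all but at most $2^{n^\varepsilon}$ outcomes.*

*Proof:* Take $\Pi,a,p,b$ from Proposition 2. Let $\rho$ be the 3-cycle $0\mapsto p\mapsto b\mapsto0$. It is a product of two transpositions, so $\Pi'=\rho\circ\Pi$ has a circuit of polynomial size. We construct $C(\Pi',E_0)$.

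Cut the cycle of $\Pi$ into three arcs, beginning at $0$, $p$ and $b$. If $w\in A$, their cyclic order is $0,p,b$. Under $\Pi'$, the arc from $0$ then continues to $b$, the arc from $b$ to $p$, and the arc from $p$ to $0$. So $\Pi'$ is a single cycle, and the CP-net is linear by Lemma 5(iii).

If $w\notin A$, the cyclic order is $0,b,p$, and $\Pi'$ closes each arc into a separate cycle. By Lemma 3(ii), the component $Z$ of $T_{d^*}$ containing $\hat b$ contains neither $q$ nor $q'$. We show that $\beta$ is incomparable with every outcome of $B$.

Give the vertices of $R$ their shadows in the tour $R$. Give every outcome of $B$ the shadow $(d^*,1,0)$, which is also that of $\beta$. By Lemma 4(ii), an edge between $B$ and $R$ either has equal shadows at its ends, or points from $B$ to the later shadow $(d^*,1,1)$. Hence no improving flip outside $F$ moves the shadow backwards. Moreover, no improving flip enters $F$ from outside.

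An improving sequence between $\beta$ and an outcome of $B$, in either direction, must therefore stay within $(T_{d^*}\times\{0\})\cup B$. But no edge joins $Z\times\{0\}$ to the rest of this set, so there is no such sequence. □

Either of Theorems 2 and 3 also shows that deciding linearity is PSPACE-complete. The reductions extend to four further problems that Goldsmith et al. (2008, Proposition 7) placed in PSPACE.

**Corollary 1** *For binary CP-nets in conjunctive form, it is* PSPACE-*complete to decide:*

1. *whether one outcome strictly dominates another, even if the CP-net is linear;*
2. *whether an outcome dominates itself, and whether two outcomes dominate each other, even if the CP-net is total;*
3. *whether two outcomes are incomparable.*

*Proof:* In a linear CP-net all dominance is strict, so Theorem 1 gives the first claim. For the second, use the first one or two outcomes of $B$ in the proof of Theorem 2. For the third, use $\beta$ and the first outcome of $B$ in the proof of Theorem 3, together with the closure of PSPACE under complement. □

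## 7. Limits on the Gap

We now replace $2^{n^\varepsilon}$ in the promises of Theorems 1 and 2 by a given positive integer $K$ with $2K<2^n$.

**Proposition 3** *Under these promises, dominance is decidable in deterministic time, and consistency in nondeterministic time, polynomial in $K$ and the size of the CP-net.*

*Proof:* For dominance, explore the outcomes reachable from $\beta$, including $\beta$ itself, and stop if $K+1$ are found. There are at most $K$ exactly when $\beta$ is among the $K$ best. Under the promise, this is equivalent to $\alpha\prec\beta$.

For consistency, guess a set of $K+1$ outcomes, and check that it is closed under improving flips and contains no improving cycle. In a linear CP-net, the $K+1$ best outcomes pass this test. In the other case, every set of $K+1$ outcomes meets the large class. If it is closed, it then contains a cycle. □

If Theorem 1 held with a bound $2^{n^{o(1)}}$, every language in PSPACE would thus be decidable in time $O(2^{|w|^\delta})$ for every $\delta>0$. For Theorem 2 the same conclusion would hold with nondeterministic time.

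The representation matters as well. A CP-net has *explicit tables* if it lists one rule for every assignment to the parents of each variable.

**Proposition 4** *For linear CP-nets with explicit tables and $K\le2^{\sqrt n}$, dominance under the promise of Theorem 1 is decidable in polynomial time.*

*Proof:* Let $k$ be the largest number of parents. Join two variables if one is a parent of the other. Any $j$ variables span at most $kj$ edges, so every subgraph has a vertex of degree at most $2k$. The graph is therefore $(2k+1)$-colorable.

Suppose that $\beta$ has $d$ improving flips. At least $d/(2k+1)$ of their variables have the same color, and every subset of these can be improved in succession. So if $\beta$ is among the $K$ best, then $d\le(2k+1)\log_2K$. Symmetrically, if $\beta$ is among the $K$ worst, then $n-d\le(2k+1)\log_2K$.

If $(2k+1)\log_2K<n/2$, comparing $d$ with $n/2$ decides the instance. Otherwise $(\log_2K)^2\le n\le(4k+2)\log_2K$, so $K\le2^{4k+2}$. Some table has $2^k$ rows, so the algorithm of Proposition 3 runs in polynomial time. □

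## 8. Concluding Remarks

Dominance and consistency in binary CP-nets in conjunctive form remain PSPACE-complete when no two outcomes are incomparable. Even when the rules determine a strict ranking of all outcomes, it is PSPACE-hard to tell an outcome near the top from one near the bottom.

Two questions are not answered here. Proposition 4 rules out the large gap for explicit tables unless P = PSPACE, but it does not determine the complexity of dominance for linear CP-nets with explicit tables when no gap is promised. Also, the negative instances in Theorem 3 are inconsistent, so that theorem does not determine the complexity of totality for CP-nets promised to be consistent.
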